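# Robust Generalization on Well-Spread Manifold Data is Exponentially Hard Only under Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jin, Zhong, Hopcroft and Wang proved that robust classification on a $k$-dimensional manifold of non-negative Ricci curvature can require models of size $\exp(\Omega(k))$. Their hard distribution is supported on isolated points. We determine when an exponential bound survives for data spread over the manifold, with bounded density relative to its volume. Consider unknown manifolds in $\mathbb R^d$, $d=\mathrm{poly}(k)$, with bounded diameter, reach bounded below, and Ricci curvature at least $-K$, where $0\le K\le k$. We show that the VC dimension needed for small robust test error is at least $\exp(\Omega(K))$ and at most $\exp(2K+\widetilde O(k^{12/13}))$. The same bounds hold for the sample complexity. Under non-negative curvature, the complexity is therefore subexponential in the intrinsic dimension. When $K=\Omega(k)$ it is exponential, even if the classes are linearly separable and each is uniform on a connected smooth manifold.

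## 1 Introduction

A common hope in robust learning is that low intrinsic dimension makes the problem tractable. Li et al. (2022) examined this through the expressive power of the model. They showed that even linearly separable data can defeat every model class of subexponential VC dimension (their Theorems 4.3 and 4.5). For data on a $k$-dimensional manifold of non-negative Ricci curvature, they obtained a lower bound exponential in $k$ by the same method (their Theorem 5.8).

That proof places the data on a packing of the manifold and labels the points arbitrarily. The manifold only provides room for the packing. In manifold learning, by contrast, one usually assumes that the data has a density on the manifold. We ask whether the lower bound can be strengthened to such data.

**Definition 1.1 (Admissible manifolds).** Let $\mathfrak M=\mathfrak M(k,d,\tau,K)$ be the set of compact, connected, smooth $k$-dimensional submanifolds without boundary of the unit ball of $\mathbb R^d$ that have reach at least $\tau$, geodesic diameter at most $1$, and $\mathrm{Ric}\ge -K$. We write $\mu_{\mathcal M}$ for the normalized volume of $\mathcal M$.

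**Definition 1.2 (Spread task).** A distribution $P$ on $\mathbb R^d\times\{\pm1\}$ is a *spread task* if the supports of its two classes are at Euclidean distance at least $2\epsilon$, and there are $\mathcal M_{+1},\mathcal M_{-1}\in\mathfrak M$, possibly equal, such that
$$P(E\times\{y\})\le\Lambda\,\mu_{\mathcal M_y}(E)\qquad\text{for all Borel sets }E\text{ and }y=\pm1 .$$

The reach is the reciprocal of the condition number. It already forces $\mathrm{Ric}\ge-2k/\tau^2$, so the relevant range is $0\le K\lesssim k$.

Let $V^*$ be the least VC dimension of a class that contains, for every spread task, a classifier with robust test error at most $\alpha$ at radius $\delta<\epsilon$. Let $S^*$ be the least sample size with which some learner has expected robust test error at most $\alpha$ on every spread task. Neither the class nor the learner may depend on the manifolds. We keep $\tau,\epsilon,\delta,\alpha,\Lambda$ fixed and let $k$ grow. Our contributions are as follows.

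- In Section 3, we construct linearly separable spread tasks that force $V^*,S^*\ge\exp(\Omega(K))$.
- In Section 4, we prove our main result: $V^*,S^*\le\exp\big(2K+O(k^{12/13}(\log d)^{1/13})\big)$.

**Table 1: VC dimension and sample complexity, for $2k\le d\le\mathrm{poly}(k)$.**

| | Arbitrary data, $\mathrm{Ric}\ge0$ | Spread data, $\mathrm{Ric}\ge0$ | Spread data, $\mathrm{Ric}\ge-K$, $k^{0.93}\le K\le k$ |
|---|---|---|---|
| Upper bound | $\exp(O(k))$ (covering) | $\exp(\widetilde O(k^{12/13}))$ (Thm 4.1) | $\exp(O(K))$ (Thm 4.1) |
| Lower bound | $\exp(\Omega(k))$ (Li et al.; Section 2) | open | $\exp(\Omega(K))$ (Thm 3.1) |

### 1.1 Implications of our results

First, under the curvature hypothesis of Li et al., no argument based only on VC dimension can extend their exponential bound to spread tasks. Curvature of order $-k$ is necessary and sufficient for such an extension.

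Second, in the last column of Table 1, the leading constants in the exponents do not depend on the separation, the attack radius or the reach. A covering argument instead gives an exponent $k\log\frac1{\epsilon-\delta}$.

Third, when $K=o(k)$, a learner can generalize robustly from $e^{o(k)}$ samples, although on a round sphere a typical test point then has no sample nearby.

Our upper bound is information-theoretic. We do not show that ReLU networks or efficient algorithms attain it.

### 1.2 Related works

**Size of robust classifiers.** The closest work is Li et al. (2022). We use their counting method, and the device of storing the label in a coordinate that the attacker can erase, which also appears in Bubeck et al. (2019) and Nakkiran (2019). Khoury and Hadfield-Menell (2018) bound the number of linear regions needed for concentric spheres. Kim et al. (2025) sharpen the bounds for robustly fitting a finite sample.

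**Learning on unknown manifolds.** The bounds of Narayanan and Mitter (2010) and Fefferman et al. (2016) are exponential in $k$. Kiani et al. (2024) prove learnability under positive Ricci curvature using a net of size $\epsilon^{-k}$. They also prove hardness on exponentially long curves, which our diameter bound excludes. To our knowledge, $\exp(O(k))$ was the best upper bound available for spread tasks with $K=0$.

**Low-degree approximation and hypercontractivity.** Bizeul and Klartag (2025) learn Lipschitz functions under log-concave measures using polynomials in the input. Our measures are singular, and we construct new approximation spaces at each step of a diffusion. Coupling a process hypercontractively to a nearby copy of itself follows the notion of cosiness of Tsirelson (1997). Counting eigenvalues through a trace bound is in the spirit of Arora et al. (2010) and Milman (2018).

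### 1.3 Notations

Norms are Euclidean, and $\mathrm{sgn}$ takes values in $\{\pm1\}$. The robust test error is
$$\mathcal L_P^\delta(g)=P\{(x,y):\ \mathrm{sgn}\,g(x')\ne y\text{ for some }x'\in\mathbb R^d\text{ with }\|x'-x\|\le\delta\}.$$
Attacks may leave the manifold. After the cube $[0,1]^d$ is scaled by $d^{-1/2}$, they include the $\ell_\infty$ attacks of radius $\delta$ on the original cube. Separation is always Euclidean.

We write $d_{\mathcal M}$ for geodesic distance and $\Pi_x$ for the orthogonal projection onto the tangent space at $x$. The Euclidean and geodesic $1$-Wasserstein distances are $\mathsf W$ and $\mathsf W_{\mathcal M}$. The heat semigroup $P_t=e^{t\Delta/2}$ has kernel $p_t$ relative to $\mu_{\mathcal M}$, and $P_t(x,\cdot)$ is the corresponding measure. Finally, $\mathcal F$ is the set of $1$-Lipschitz functions $\mathbb R^d\to[-1,1]$.

## 2 Data on Isolated Points: A Warm-up

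We first restate the argument of Li et al. in our normalization.

**Lemma 2.1.** *Let $\mathcal G$ have VC dimension at most $V$. For any points $z_1,\dots,z_N$ and independent uniform signs $y_1,\dots,y_N$,*
$$\mathbb E\min_{g\in\mathcal G}\frac1N\#\{i:\mathrm{sgn}\,g(z_i)\ne y_i\}\ \ge\ \frac12-\sqrt{\frac{V\log(N+1)}{2N}} .$$

*Proof.* Sauer's lemma gives at most $(N+1)^V$ sign patterns. Apply Massart's finite class lemma to them (see Mohri et al., 2018). ∎

The round $k$-sphere of radius $1/\pi$ is admissible with $K=0$. For small $\epsilon$, it contains $N\ge(2\pi\epsilon)^{-k}$ points at mutual distance at least $2\epsilon$. By Lemma 2.1, a class that achieves error $\alpha<1/2$ for every labeling of these points has VC dimension $\Omega(N/\log N)=\exp(\Omega(k))$.

These tasks are not spread. Replacing the points by small caps does not help, because caps that stay separated occupy an exponentially small fraction of the sphere.

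## 3 Negative Curvature Makes Spread Data Hard

### 3.1 Main result under negative curvature

**Theorem 3.1.** *There is a universal $c>0$, and for each $\alpha<1/2$ a constant $K_\alpha$, such that the following holds. Let $K_\alpha\le K\le k$, $d\ge2k$, $\tau,\epsilon\le c$ and $0<\delta<\epsilon$. There is a finite family of tasks in which the labels are equally likely, each class is uniform on a manifold in $\mathfrak M$, and the two manifolds are $2\epsilon$-separated and linearly separable, such that:*

1. *every class $\mathcal G$ of VC dimension at most $e^{cK}$ has $\inf_{g\in\mathcal G}\mathcal L_P^\delta(g)>\alpha$ for some task $P$ in the family;*
2. *every learner with at most $e^{cK}$ samples has expected robust test error greater than $\alpha$ on some task in the family.*

ReLU networks with at most $M$ parameters form a class of VC dimension $\mathrm{poly}(M,d)$, by the enveloping network of Li et al. and the bounds of Bartlett et al. (2019). They therefore need $\exp(\Omega(K))$ parameters once $K$ exceeds a large multiple of $\log d$.

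### 3.2 Proof sketch of Theorem 3.1

Start with a sphere of dimension $m=\Theta(K)$. Inflate exponentially many caps into bubbles. Stretching by a constant multiplies volume by an exponential in $m$, so the bubbles carry almost all the volume while the reach stays bounded below.

Next take two separated copies of this manifold. Rotate them around each other along the necks of an arbitrary subset of the bubbles, so that the copies exchange places on those bubbles. Each bubble now stores an independent bit. A product with a round sphere raises the dimension to $k$ without lowering the Ricci curvature. The full proof is in Appendix B.

## 4 Non-negative Curvature Gives Subexponential Complexity

### 4.1 Main results under a lower curvature bound

**Theorem 4.1.** *Fix $\tau,\epsilon,\alpha\in(0,1]$, $0\le\delta<\epsilon$ and $\Lambda\ge1$. There is a constant $C$ such that, for all $2\le k<d\le e^k$ and $K\ge0$, there is a finite class $\mathcal G\subset\mathcal F$ with*
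$$\log_2|\mathcal G|\le\exp\Big(2K+C\,k^{12/13}(\log d)^{1/13}\Big)$$
*and $\min_{g\in\mathcal G}\mathcal L_P^\delta(g)\le\alpha$ for every spread task $P$. The right-hand side also bounds $V^*$ and $S^*$.*

Combining the two theorems gives the threshold.

**Corollary 4.2.** *Fix $\tau,\epsilon\le c$, $0<\delta<\epsilon$, $0<\alpha<1/2$ and $\Lambda\ge1$. Let $k\to\infty$ with $2k\le d\le e^{o(k)}$ and $0\le K\le k$. Then $V^*$ and $S^*$ are $\exp(\Omega(k))$ if and only if $K=\Omega(k)$. Both are $\exp(\Theta(K))$ whenever $K\ge k^{12/13}(\log d)^{1/13}$.*

The main step is a short description of the heat kernels of all admissible manifolds.

**Proposition 4.3.** *Fix $\tau,\eta\in(0,1]$. Let $2\le k<d$, $K\ge1$ and $n=\lceil k/(K\tau^2)\rceil$. For some $C=C(\tau,\eta)$, put $M=\exp(\exp(Cn^{12}\log d))$. There is a set of at most $M$ probability measures on $\mathbb R^d$ such that:*

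1. *for every $\mathcal M\in\mathfrak M$ and $x\in\mathcal M$, some $\nu$ in the set has $\mathsf W(\nu,P_{1/K}(x,\cdot))\le\eta$;*
2. *for every $\nu$ in the set, $\mathcal F$ splits into at most $M$ parts of $L^1(\nu)$-diameter at most $\eta$.*

### 4.2 Proof sketch of Theorem 4.1

By a Harnack inequality, $\mu_{\mathcal M}$ is close to a mixture of $O(e^{2K})$ heat kernels at time $1/K$. We are free to increase $K$, and balancing $K$ against $(k/K)^{12}\log d$ gives the stated exponent.

To prove Proposition 4.3, cut Brownian motion into $n$ steps. One step is close to a low-degree polynomial of the driving noise. Composing these polynomials directly can make the degree exponential in $n$, so we describe the steps one at a time.

After each step, we choose one manifold consistent with the description so far and advance a reference process on it. The curvature bound keeps this process close to a hypercontractively coupled copy of itself, even though it moves between manifolds. Consequently, for every admissible manifold, the next step lies near one common space of small dimension. We record its coordinates in that space. The curvature bound is used again to show that the recording errors add up without being amplified. The full proof is in Appendix C.

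## 5 Conclusion

For well-separated data spread over manifolds of bounded diameter and condition number, the exponential cost of robust generalization is set by the lower bound on Ricci curvature. We have not optimized the exponent $12/13$, and we know no superpolynomial lower bound when $K=0$. It also remains open whether ReLU networks of subexponential size suffice in that case.

## A Preliminaries

**Reach.** Let $\mathcal M\in\mathfrak M$ with $\tau\le1$. We use Federer (1959, Theorems 4.18 and 4.8) and Niyogi et al. (2008, Propositions 6.1 and 6.3).

- **(G1)** A compact submanifold has reach at least $\tau$ if and only if $\|(I-\Pi_x)(x'-x)\|\le\|x'-x\|^2/(2\tau)$ for all its points $x,x'$.
- **(G2)** On the points within distance $q<\tau$ of $\mathcal M$, nearest-point projection is well defined and $\tau/(\tau-q)$-Lipschitz.
- **(G3)** The second fundamental form has norm at most $1/\tau$. Hence its trace $H_x$ is a normal vector of norm at most $k/\tau$, and sectional curvatures are at least $-2/\tau^2$.
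- **(G4)** If $\|x-x'\|\le\tau/2$, then $d_{\mathcal M}(x,x')\le2\|x-x'\|$. Since the diameter is at most $1$, we always have $d_{\mathcal M}(x,x')\le(2/\tau)\|x-x'\|$.

By (G3), $\Pi$ changes at rate at most $1/\tau$ in operator norm along a unit-speed geodesic. Also $\|\Pi_x-\Pi_{x'}\|_{\rm op}\le1$, so (G4) gives $\|\Pi_x-\Pi_{x'}\|_{\rm op}\le2\|x-x'\|/\tau$. This difference has rank at most $2k$. Using also (G1) and (G3), we get
$$\|\Pi_x-\Pi_{x'}\|_F^2\le\frac{8k}{\tau^2}\|x-x'\|^2,\qquad\langle x-x',H_x-H_{x'}\rangle\le\frac k{\tau^2}\|x-x'\|^2.\tag{1}$$

**Heat flow.** Let $W$ be a standard Brownian motion in $\mathbb R^d$. The strong solution of
$$dX_t=\Pi_{X_t}\,dW_t+\tfrac12H_{X_t}\,dt,\qquad X_0=x\in\mathcal M,\tag{2}$$
stays on $\mathcal M$, and $X_t$ has law $P_t(x,\cdot)$ (Hsu, 2002, Section 3.2). The bound $\mathrm{Ric}\ge-K$, with $K>0$, gives two inequalities.

- **(H1)** $\mathsf W_{\mathcal M}(\nu P_t,\nu'P_t)\le e^{Kt/2}\,\mathsf W_{\mathcal M}(\nu,\nu')$ (von Renesse and Sturm, 2005).
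- **(H2)** $(P_tg(x))^2\le P_t(g^2)(x')\exp\big(K\,d_{\mathcal M}(x,x')^2/(1-e^{-Kt})\big)$ (Wang, 1997).

**Hypercontractivity.** A pair $(Z,Z')$ is *$\rho$-hypercontractive* if
$$\mathbb E f(Z)g(Z')\le\|f(Z)\|_p\,\|g(Z')\|_q$$
for all $f,g\ge0$ and all $p,q>1$ with $(p-1)(q-1)\ge\rho^2$. A pair of $\rho$-correlated standard Gaussian vectors has this property (Nelson, 1973). By Jensen's inequality, the property is preserved when $Z$ and $Z'$ are passed independently through Markov kernels.

**Caps.** A cap of Euclidean radius $t\le1$ in the unit sphere $S^m$ has normalized volume between $\frac12(t/2)^m$ and $t^m$.

## B Proofs for Section 3

*Proof of Theorem 3.1.* The integer $m$ is chosen in Step 2.

**Step 1: Construct the manifolds.** Take a maximal $0.13$-separated set $p_1,\dots,p_N\in S^m$. The caps of radius $0.13$ around these points cover the sphere, so $N\ge7^m$. Let $\phi_i,\psi_i$ be fixed smooth $[0,1]$-valued functions of $\|u-p_i\|^2$ such that:

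- $\phi_i=1$ within distance $0.01$ of $p_i$, and $\phi_i=0$ beyond distance $0.02$;
- $\psi_i=1$ within distance $0.03$ of $p_i$, and $\psi_i=0$ beyond distance $0.06$.

Put $\phi=\sum_i\phi_i$. For $\omega\in\{0,1\}^N$, put $\vartheta_\omega=\pi\sum_i\omega_i\psi_i$. For $y=\pm1$, embed $S^m\times S^{k-m}$ by
$$\Psi_{\omega,y}(u,w)=\big(u,\ 200\,\phi(u)u,\ y\cos\vartheta_\omega(u),\ y\sin\vartheta_\omega(u),\ w\big).$$
The supports for different $i$ are disjoint. Hence there is a universal $C_0\ge201$ such that $\Psi_{\omega,y}$ is $C_0$-Lipschitz in the Euclidean metric, and its second derivative along unit-speed geodesics has norm at most $C_0$.

Set $\lambda=1/(5C_0)$, and let $\mathcal M_{\omega,y}$ be the image of $(\lambda\Psi_{\omega,y},\,y\delta)$ in $\mathbb R^{k+m+6}$. In the task $P_\omega$, the label $y$ is uniform and the input is uniform on $\mathcal M_{\omega,y}$. The last coordinate separates the classes linearly.

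**Step 2: Check the geometry.** Each manifold lies in the unit ball and has geodesic diameter at most $\lambda C_0\sqrt2\,\pi\le1$.

Let $v,v'\in S^m\times S^{k-m}$ be at geodesic distance $t$. Then $\|\Psi(v')-\Psi(v)\|\ge\|v'-v\|\ge2t/\pi$. By Taylor's formula, the normal component of $\Psi(v')-\Psi(v)$ has norm at most $C_0t^2/2$. So (G1) shows that the reach after scaling is at least $\tau_0=1/(15C_0^2)$.

The manifold is the Riemannian product of an $m$-dimensional factor and a round sphere. By (G3), $\mathrm{Ric}\ge-2m/\tau_0^2$. Choose $m=\lfloor\tau_0^2K/2\rfloor$. Then $\mathrm{Ric}\ge-K$, and $k+m+6\le2k\le d$ when $K_\alpha$ is large.

To check separation, compare $\Psi_{\omega,+1}(u,w)$ with $\Psi_{\omega,-1}(u',w')$. If $\|u-u'\|\ge1/C_0$, their first blocks differ by at least $1/C_0$. Otherwise the unit vectors $(\cos\vartheta_\omega,\sin\vartheta_\omega)$ at $u$ and $u'$ differ by at most $1$, so their sum has norm at least $1$. The classes are therefore at distance at least $\lambda/C_0\ge2\tau_0$. All the geometric requirements hold if $c\le\tau_0$.

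**Step 3: Locate the volume.** Call $U_i=\{u:\|u-p_i\|\le0.02\}$ the $i$-th bubble. The angle $\vartheta_\omega$ is constant near $U_i$. So the induced metric on $U_i$ does not depend on $\omega$ or $y$, and all bubbles have the same volume.

Measure volume on the $m$-dimensional factor before scaling, in units of $\mathrm{vol}(S^m)$. The part of a bubble where $\phi=1$ has volume at least $200^m\cdot\frac12(0.005)^m=\frac12$. Outside the bubbles, the volume element is $(1+\|\nabla\vartheta_\omega\|^2)^{1/2}\le2C_0$. Thus an input falls outside the bubbles with probability at most $\beta=4C_0/N$.

**Step 4: Bound the error.** Let $\bar P_\omega$ be $P_\omega$ conditioned on the bubbles. Under $\bar P_\omega$, the bubble index $i$ is uniform, and $s=y(-1)^{\omega_i}$ is a uniform sign independent of $(u,w)$. The attacker sets the last coordinate to zero, obtaining
$$z=\big(\lambda(u,\,200\phi(u)u,\,s,\,0,\,w),\ 0\big).$$
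Given $i$, the law $\zeta_i$ of $z$ does not depend on $\omega$, and the correct label is $s(z)(-1)^{\omega_i}$. Taking independent $z_i\sim\zeta_i$, we get
$$\mathcal L_{P_\omega}^\delta(g)\ge(1-\beta)\,\mathbb E\,\frac1N\#\{i:\mathrm{sgn}\,g(z_i)\ne s(z_i)(-1)^{\omega_i}\}.$$
Let $\omega$ be uniform, and apply Lemma 2.1 conditionally on the $z_i$. If $\mathcal G$ has VC dimension at most $2^m$, then $N\ge7^m$ gives $\mathbb E_\omega\inf_g\mathcal L_{P_\omega}^\delta(g)\ge\frac12-o(1)$ as $m\to\infty$.

Now consider a learner with $t\le2^m$ samples. Drawing them from $\bar P_\omega$ changes their joint law by at most $t\beta$ in total variation. The bits of the unvisited bubbles are then uniform given the sample. The expected robust error is thus at least $\frac12(1-\beta)(1-t/N)-t\beta=\frac12-o(1)$.

Finally, $2^m\ge e^{cK}$ for small $c$ and large $K_\alpha$. ∎

## C Proofs for Section 4

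Fix an integer $\ell\ge2$, put $\rho=1-1/\ell$, and let $0<h\le\tau^2/k$. Write $X^{\mathcal M}(x,W)$ for the solution of (2) at time $h$.

Divide $[0,h]$ into $\ell^2$ equal intervals. The path $W$ is determined by its normalized increments $\xi\in\mathbb R^{d\ell^2}$ and by independent Brownian bridges on these intervals. Call $(W,W')$ a *noisy pair* if $\xi,\xi'$ are $\rho$-correlated and all the bridges are independent of one another and of $(\xi,\xi')$.

In Sections C.1–C.3, $C$ denotes universal constants.

### C.1 Stability of one step

**Lemma C.1.** *For $\mathcal M\in\mathfrak M$, points $x,x'\in\mathcal M$ and a noisy pair $(W,W')$,*
$$\mathbb E\|X^{\mathcal M}(x,W)-X^{\mathcal M}(x',W')\|^2\le C\big(\|x-x'\|^2+1/\ell\big).$$

*Proof.* Let $X_t,X'_t$ be the two solutions and $D_t=X_t-X'_t$, so $\|D_t\|\le1$. Consider one interval $[s,s']$, and put $\theta=k(s'-s)/\tau^2\le\ell^{-2}$.

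By (2) and (G3), $\mathbb E\|X_t-X_s\|^2\le3\theta$ on this interval. Itô's isometry and (1) then give
$$X_{s'}-X_s=\Pi_{X_s}(W_{s'}-W_s)+R,\qquad\mathbb E\|R\|^2\le C\theta^2,$$
and likewise for $X'$. Given both paths up to time $s$, the difference of the two leading terms has second moment
$$(s'-s)\big(2k-2\rho\operatorname{tr}\Pi_{X_s}\Pi_{X'_s}\big)\le(s'-s)\big(\|\Pi_{X_s}-\Pi_{X'_s}\|_F^2+2k/\ell\big)\le8\theta\|D_s\|^2+2\theta/\ell .$$
Therefore $\mathbb E\|D_{s'}-D_s\|^2\le C\theta\,(\mathbb E\|D_s\|^2+1/\ell)$.

After time $s$, each of $W,W'$ has Brownian increments independent of the joint past. The stochastic integrals thus have conditional mean zero. By (1) and (G3),
$$\begin{aligned}2\,\mathbb E\langle D_s,D_{s'}-D_s\rangle&=\mathbb E\int_s^{s'}\langle D_s,H_{X_t}-H_{X'_t}\rangle\,dt\\&\le\mathbb E\int_s^{s'}\Big(\frac k{\tau^2}\|D_t\|^2+\frac{2k}\tau\|D_t-D_s\|\Big)dt\\&\le\theta\,\mathbb E\|D_s\|^2+C\theta^{3/2}.\end{aligned}$$
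The last line uses $\|D_t\|^2\le\|D_s\|^2+2\|D_t-D_s\|$. Adding the two estimates gives
$$\mathbb E\|D_{s'}\|^2\le(1+C\ell^{-2})\,\mathbb E\|D_s\|^2+C\ell^{-3}.$$
Iterate over the $\ell^2$ intervals. ∎

### C.2 Counting large eigenvalues

**Lemma C.2.** *Let $(Z,Z')$ be $\rho$-hypercontractive, with both marginals equal to a measure $\nu$ on at most $N$ points, where $N\ge3$. Define the self-adjoint Markov operator $Q$ on $L^2(\nu)$ by*
$$\langle f,Qg\rangle=\tfrac12\mathbb E[f(Z)g(Z')+f(Z')g(Z)].$$
*Then at most $30(\log N)^\ell$ eigenvalues of $Q$ are at least $1/2$.*

*Proof.* By duality, $Q$ is a contraction from $L^q$ to $L^{1+(q-1)/\rho^2}$ for every $q>1$. Take $m=\lceil\frac\ell2\log\log N\rceil$ and $p=1+\rho^{-2m}\ge\max\{2,\log N\}$. Then $Q^m$ is a contraction from $L^2$ to $L^p$, and hence from $L^{p/(p-1)}$ to $L^2$. Summing over the support of $\nu$,
$$\operatorname{tr}Q^{2m}=\sum_z\frac{\|Q^m\mathbf 1_z\|_2^2}{\nu(z)}\le\sum_z\nu(z)^{1-2/p}\le N^{2/p}\le e^2 .$$
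Each eigenvalue that is at least $1/2$ contributes at least $4^{-m}$, and $e^24^m\le30(\log N)^\ell$. ∎

### C.3 Describing one step

Fix a $1/\ell$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3\ell)^d$. Let $[z]$ be a nearest net point to $z$.

Call a probability measure $\nu$ on $\mathcal N$ *$(a,b)$-stable* if there are a $\rho$-hypercontractive pair $(Z,Z')$ with both marginals $\nu$, and an event $E$, such that
$$\mathbb E\big[\|Z-Z'\|\mathbf 1_E\big]\le a,\qquad\mathbb P(E^c)\le b .$$

**Lemma C.3.** *Let $\nu$ be $(a,b)$-stable and $0<r\le\tau/6$. Put*
$$a'=e^{Kh/2}(1+6r/\tau)\,a+C\ell^{-1/2},\qquad b'=b+a/r,$$
*and let $\gamma>0$ satisfy $\gamma^2\ge C(a+b'+1/\ell)$. For each $\mathcal M\in\mathfrak M$ there is a map $\pi_{\mathcal M}:\mathcal N\to\mathcal M$, equal to nearest-point projection within distance $r$ of $\mathcal M$, with the following properties. Let $Z\sim\nu$ be independent of $W$, and set $Y_{\mathcal M}=X^{\mathcal M}(\pi_{\mathcal M}Z,W)$.*

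1. *The law of $[Y_{\mathcal M}]$ is $(a',b')$-stable.*
2. *$\mathfrak M$ splits into at most $\exp((d\ell)^{C\ell})$ parts, within each of which $\|Y_{\mathcal M}-Y_{\mathcal M'}\|_{L^2}\le\gamma$.*
3. *$\mathcal F$ splits into at most $\exp((d\ell)^{C\ell})$ parts of $L^2(\nu)$-diameter at most $\gamma$.*

The lemma does not assume that $\nu$ is close to $\mathcal M$.

*Proof.* Fix $(Z,Z',E)$ witnessing stability.

**Step 1: Choose the projection.** For $t\in[r,2r]$, let $\pi^t$ be nearest-point projection within distance $t$ of $\mathcal M$, and let it send all other points to one fixed point of $\mathcal M$. We claim that for fixed $z,z'$ and uniform $t$, the inequality
$$d_{\mathcal M}(\pi^tz,\pi^tz')\le(1+6r/\tau)\|z-z'\|\tag{3}$$
fails with probability at most $\|z-z'\|/r$.

We may assume $\|z-z'\|<r$. If both points are within distance $t$ of $\mathcal M$, their segment is within distance $3r$, and projecting it gives (3) by (G2). If neither is, the left side vanishes. Otherwise $t$ lies between their distances to $\mathcal M$, which differ by at most $\|z-z'\|$. This proves the claim.

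By averaging, there is a $t$ for which the event $E'=E\cap\{(3)\text{ holds for }Z,Z'\}$ has probability at least $1-b'$. Set $\pi=\pi_{\mathcal M}=\pi^t$. Let $(W,W')$ be a noisy pair independent of $(Z,Z',E)$, and write $Y=Y_{\mathcal M}$.

**Step 2: Propagate stability.** Put $\widetilde Y=X^{\mathcal M}(\pi Z,W')$. Given $(Z,Z')$, use fresh randomness to draw $Y'$ from $\widetilde Y$ through a $\mathsf W_{\mathcal M}$-optimal coupling of $P_h(\pi Z,\cdot)$ and $P_h(\pi Z',\cdot)$. Then $Y'$ has the same law as $Y$.

Conditionally on $(Z,Z')$, the variables $Y,Y'$ arise from $\xi,\xi'$ through independent Markov kernels. So for $(p-1)(q-1)\ge\rho^2$,
$$\mathbb Ef(Y)g(Y')\le\mathbb E\Big[\big(P_h(f^p)(\pi Z)\big)^{1/p}\big(P_h(g^q)(\pi Z')\big)^{1/q}\Big]\le\|f(Y)\|_p\|g(Y')\|_q .$$
The second inequality is the hypercontractivity of $(Z,Z')$.

Apply Lemma C.1 to $Y,\widetilde Y$, and apply (H1) and (3) to $\widetilde Y,Y'$. This gives
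$$\mathbb E\big[\|Y-Y'\|\mathbf 1_{E'}\big]\le C\ell^{-1/2}+e^{Kh/2}(1+6r/\tau)\,a .$$
Rounding preserves hypercontractivity and adds at most $2/\ell$ to the distance. This proves part 1.

**Step 3: Find a common subspace.** Let $Q$ be the operator of Lemma C.2 for $(Z,Z')$. Let $\mathcal V$ be the span of the functions $\varphi(Z)\,\chi(\xi)\,v$, where $\varphi$ is an eigenfunction of $Q$ with eigenvalue at least $1/2$, $\chi$ is a polynomial of degree at most $\ell$, and $v\in\mathbb R^d$. This space does not depend on $\mathcal M$, and
$$\dim\mathcal V\le30\,(d\log3\ell)^\ell\,(d\ell^2+1)^\ell\,d\le(d\ell)^{C\ell}.$$

Put $Y''=X^{\mathcal M}(\pi Z',W')$ and $\bar Y=\mathbb E[Y\mid Z,\xi]$. The bridges are independent and $(\xi,\xi')$ is exchangeable, so
$$\mathbb E\langle Y,Y''\rangle=\langle\bar Y,(Q\otimes U_\rho)\bar Y\rangle .$$
Here $U_\rho$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. The eigenvalues of $Q\otimes U_\rho$ are at most $1$ on $\mathcal V$ and at most $1/2$ on its orthogonal complement. Writing $Y_{\mathcal V}$ for the projection of $Y$ onto $\mathcal V$, we obtain $\mathbb E\langle Y,Y''\rangle\le\|Y_{\mathcal V}\|_{L^2}^2+\frac12\|Y-Y_{\mathcal V}\|_{L^2}^2$. Hence
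$$\|Y-Y_{\mathcal V}\|_{L^2}^2\le\mathbb E\|Y-Y''\|^2\le C(2a+b'+1/\ell)\le(\gamma/4)^2 .$$
The middle inequality uses Lemma C.1, (3) and $\|\pi Z-\pi Z'\|\le1$.

The unit ball of $\mathcal V$ has a $\gamma/4$-net of size at most $(1+8/\gamma)^{\dim\mathcal V}$. Every $Y_{\mathcal M}$ is within $\gamma/2$ of this net. Since $\gamma\ge\ell^{-1/2}$, part 2 follows.

For part 3, apply the same argument to the scalar variable $f(Z)$, using $\mathbb E|f(Z)-f(Z')|^2\le2a+4b$. ∎

### C.4 Proof of Proposition 4.3

Constants may now depend on $\tau$. Take $h=1/(Kn)\le\tau^2/k$ and $r=\tau/(6n)$. Then $e^{Kh/2}(1+6r/\tau)\le e^{2/n}$. Starting from $a=b=0$, up to $n+1$ applications of the recursion in Lemma C.3 keep
$$a\le Cn\,\ell^{-1/2},\qquad b\le Cn^3\ell^{-1/2}.$$
We may therefore use the single value $\gamma^2=Cn^3\ell^{-1/2}$ throughout.

**Step 1: Build a tree of descriptions.** Each node holds a set of pairs $(\mathcal M,x)$, with $x\in\mathcal M$, and a reference measure on $\mathcal N$. At depth $0$ there is a node for each $z\in\mathcal N$. It holds the pairs with $[x]=z$, and its measure is the point mass at $z$, which is $(0,0)$-stable.

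At a node of depth $j<n$, apply Lemma C.3 to its measure, and split its members according to part 2. Each nonempty part becomes a child. Choose one manifold $\mathcal M'$ from that part, and give the child the law of $[Y_{\mathcal M'}]$ as its measure. By part 1, this measure satisfies the stability bounds above.

Our set of measures consists of those at depth $n$. There are at most $(3\ell)^d\exp(n(d\ell)^{C\ell})$ of them, and part 3 of Lemma C.3 applies to each.

**Step 2: Bound the accumulated error.** Fix $(\mathcal M,x)$. Let $\nu_0,\dots,\nu_n$ be the measures along its branch, and let $\pi_j$ be the map $\pi_{\mathcal M}$ at depth $j$. Define measures on $\mathcal M$ by letting $\sigma_0$ be the point mass at $x$ and
$$\sigma_{j+1}=\big((\pi_j)_\#\nu_j\big)P_h .$$
Thus $\sigma_{j+1}$ is the law of $Y_{\mathcal M}$ at depth $j$. By construction, for every $j$ there is a coupling $(Z,S)$ of $\nu_j$ and $\sigma_j$ with $\|Z-S\|_{L^2}\le\gamma+1/\ell\le2\gamma$.

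When $\|Z-S\|\le r$, the point $\pi_jZ$ is the nearest point of $\mathcal M$ to $Z$, so $\|\pi_jZ-S\|\le2\|Z-S\|$. The complementary event has probability at most $4\gamma^2/r^2$. By (G4) and the diameter bound,
$$\mathsf W_{\mathcal M}\big((\pi_j)_\#\nu_j,\sigma_j\big)\le8\gamma/\tau+4\gamma^2/r^2\le C(\gamma+n^2\gamma^2).$$
Let $e_j=\mathsf W_{\mathcal M}(\sigma_j,P_{jh}(x,\cdot))$. Then $e_0=0$, and (H1) gives
$$e_{j+1}\le\exp\big(\tfrac1{2n}\big)\big(e_j+C(\gamma+n^2\gamma^2)\big).$$
Therefore
$$\mathsf W\big(\nu_n,P_{1/K}(x,\cdot)\big)\le2\gamma+e_n\le C(n\gamma+n^3\gamma^2).$$

**Step 3: Choose the degree.** Take $\ell=\lceil C'n^{12}\rceil$ with $C'=C'(\tau,\eta)$ large. Then $n^3\gamma^2\le C/\sqrt{C'}$, so both $\gamma$ and the last display are at most $\eta$. Since $n\le Cd$, we have $\log(d\ell)=O(\log d)$. Both counts are thus at most $\exp(\exp(O(n^{12}\log d)))$. ∎

### C.5 Proof of Theorem 4.1

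Put $K_0=k^{12/13}(\log d)^{1/13}\in[1,k]$. Replacing $K$ by $\max\{K,K_0\}$ only enlarges $\mathfrak M$ and changes the constant in the claimed bound. So assume $K\ge K_0$. Then $n\le2k/(K_0\tau^2)$, which gives $n^{12}\log d=O(K_0)$. Apply Proposition 4.3 with
$$\eta=\frac{\alpha(\epsilon-\delta)}{20\Lambda}.$$

**Step 1: Approximate the volume by heat kernels.** Let $T=1/K$ and $\mu=\mu_{\mathcal M}$. Integrating (H2) over $x'$ gives $(P_Tg(x))^2\le e^{2K}\|g\|_{L^2(\mu)}^2$. Hence $\|p_T(x,\cdot)\|_{L^2(\mu)}^2\le e^{2K}$.

Let $J=\lceil e^{2K}/\eta^2\rceil$, and draw $x_1,\dots,x_J$ independently from $\mu$. Each $p_T(x_i,\cdot)$ has mean $1$, so
$$\mathbb E\Big\|\frac1J\sum_ip_T(x_i,\cdot)-1\Big\|_{L^2(\mu)}^2\le\eta^2 .$$
For each $\mathcal M$, fix points $x_1,\dots,x_J$ for which this norm is at most $\eta$.

**Step 2: Encode a function on a manifold.** The *code* of $(\mathcal M,f)\in\mathfrak M\times\mathcal F$ records two items for each $i\le J$. The first is a measure $\nu^{(i)}$ from Proposition 4.3 within distance $\eta$ of $P_T(x_i,\cdot)$. The second is the part containing $f$ in the partition attached to $\nu^{(i)}$. There are at most $M^{2J}$ codes.

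Suppose $(\mathcal M,f)$ and $(\mathcal M',g)$ have the same code. The function $|f-g|$ is $2$-Lipschitz and bounded by $2$, so
$$\int|f-g|\,d\mu_{\mathcal M}\le2\eta+2\eta+\frac1J\sum_i\int|f-g|\,d\nu^{(i)}\le5\eta.\tag{4}$$

**Step 3: Define the class.** Each triple $(\mathcal M_{+1},\mathcal M_{-1},f)$ determines a pair of codes. For every pair that occurs, choose one such triple and put its function into $\mathcal G$. Then
$$\log_2|\mathcal G|\le4J\log_2M\le\exp(2K+O(K_0)).$$

Let $P$ be a spread task whose positive class has support $A$. The function $f(x)=\max\{\epsilon-\mathrm{dist}(x,A),-\epsilon\}$ belongs to $\mathcal F$, and $yf(x)=\epsilon$ almost surely. Let $g\in\mathcal G$ be the function chosen for the codes of $(\mathcal M_{+1},\mathcal M_{-1},f)$.

If $|f(x)-g(x)|<\epsilon-\delta$, then $yg>0$ on the whole $\delta$-ball around $x$, because $g$ is $1$-Lipschitz. By (4), Definition 1.2 and Markov's inequality,
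$$\mathcal L_P^\delta(g)\le2\Lambda\cdot\frac{5\eta}{\epsilon-\delta}=\frac\alpha2 .$$

The VC dimension of $\mathcal G$ is at most $\log_2|\mathcal G|$, which bounds $V^*$. Minimizing the robust training error over $\mathcal G$ on $t$ samples gives expected robust test error at most $\alpha/2+O\big(\sqrt{\log(2|\mathcal G|)/t}\big)$, by Hoeffding's inequality and a union bound. This bounds $S^*$. ∎
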